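# How Much Can Real-World Data Add to Low-Level Feedback? Sharp High-Dimensional Limits under Matched Lipschitz Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much model mismatch can be overcome by learning from real-world rollouts. Westenbroek, Levy and Fridovich-Keil showed that policy gradients computed with an approximate model behave well when a low-level controller keeps both the model and the real system contracting. We show that, in the high-dimensional worst case, polynomially many rollouts cannot enlarge the mismatch that feedback tolerates. We consider $n$ copies of a controllable single-input linear model, coupled by an unknown smooth $\Delta$-Lipschitz term that enters with the input. The dynamics are deterministic, and we take the worst case over references and Gaussian initial laws. For first-order models, a fixed horizon $T$, and $n^\kappa$ rollouts with $\kappa$ not an integer, the minimax tracking cost converges as $n\to\infty$ to
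$$\frac{\Delta^2+\Delta^4+\dots+\Delta^{2T}}{\lceil\kappa\rceil}.$$
Their policy gradient method, run with polynomial features of the initial state, attains this value. For higher-order models we determine the value up to constants that depend only on the model, and we identify the exact mismatch margin. Above the margin, in dimension exponential in $T$, avoiding exponential cost requires a number of rollouts that is doubly exponential in $T$.

## 1 Introduction

A robot with an inaccurate model has two ways to correct its errors. It can react to them through feedback, or it can learn to anticipate them from data. Westenbroek, Levy and Fridovich-Keil [1] combine the two. They embed a model-based tracking controller in the policy, and they estimate policy gradients by propagating the model's derivatives along real trajectories.

Their Theorem 1 assumes that the real and modeled closed loops amplify perturbations over $t$ steps by at most $M\alpha^t$. Its bounds on bias, variance and smoothness are polynomial in the horizon when $\alpha\le1$ and exponential when $\alpha>1$. The authors leave open how much mismatch their approach can absorb before the exponential behavior sets in.

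However, these bounds concern one estimator and a controller designed without data. Another method might learn the mismatch, cancel most of it, and leave feedback with a much smaller residual. The tolerable mismatch would then grow with the data. This paper rules that out, in the worst case, for large systems whose mismatch enters with the input and whose initial state is Gaussian. Our contributions are:

- We compute the high-dimensional minimax tracking cost with $n^\kappa$ rollouts, for non-integer $\kappa$ and a fixed horizon. The answer is exact for first-order models and holds up to model-dependent constants otherwise. Each extra power of $n$ changes only a constant factor, and the method of [1] attains our upper bound.
- We give an explicit mismatch margin for every controllable single-input model. Above it, in sufficiently high dimension, every learner needs doubly exponentially many rollouts to avoid exponential cost.
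- We show that learning does not cure exploding gradients on these instances. A learned policy of bounded cost is as sensitive to its initial state as an untrained low-level controller, up to model-dependent constants.

## 2 Related Work

Gradient estimators that combine real trajectories with model derivatives appear in [2, 3]. Positive results for inaccurate models include suboptimality bounds for linear-quadratic problems [4] and policy search under sufficiently small nonlinear residuals [5]. Approximately stationary policies for nonlinear systems can be found with data polynomial in the dimension [6]. These works give no lower bound against all learners, which is our main concern.

Xie and Guo [7] found the exact Lipschitz uncertainty that adaptive feedback can handle along one trajectory of a scalar system. Our learner may reset the system, and our obstruction comes from high dimension. Exponential lower bounds for linear systems concern the cost incurred during identification [8], or poor controllability in the presence of noise [9]. The idea of sending the state into directions the learner has not seen appears in [8]. With resets and exact observations, however, linear systems are easy to identify. The compounding-error bounds of [10] concern imitation learners that cannot interact with the system.

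Our case $T=1$ is close to known results on regression. Staircases in the polynomial degree occur for kernel methods [11]. Adcock, Griebel and Maier [12] prove that Hermite approximation is optimal for Lipschitz operators of bounded Gaussian Sobolev norm. Our upper bound uses the same Hermite argument, together with a Riccati recursion familiar from control with multiplicative noise [13]. The new part is the lower bound over many steps. It must control the Lipschitz constant itself, and it must hold however the learner steers the state. Its standard ingredients are Kirszbraun's theorem [14], random sign embeddings [15], and an information bound in the style of [16].

## 3 Problem Formulation

Fix $\Delta>0$ and a controllable pair $(A,b)$ with $A\in\mathbb R^{q\times q}$ and $|b|=1$. The system has $n$ modules, whose states are the columns of $x\in\mathbb R^{q\times n}$. The input is $u\in\mathbb R^n$. The model and the real dynamics are
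$$\hat F(x,u)=Ax+bu^\top,\qquad F(x,u)=\hat F(x,u)+b\,f(x)^\top ,$$
where $f:\mathbb R^{q\times n}\to\mathbb R^n$ is unknown. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_p$ for $L^p$ norms.

A *task* consists of a model trajectory $r_{t+1}=\hat F(r_t,u^r_t)$ of length $T$ and an initial law $x_0=r_0+L\xi$. Here $\xi$ is a standard Gaussian vector, and $L$ is an injective linear map with $\mathbb E|L\xi|^2=n$. The mismatch is *admissible* if $f\in C^2$ and
$$\|\partial f\|\le\Delta,\qquad \|\partial^2f\|\le1,\qquad |f(r_t)|\le\sqrt n\quad(0\le t\le T).$$
Thus $\Delta$ bounds the error in the model derivatives, as in [1]. With $e_t=x_t-r_t$, the *cost* of a policy and the *sensitivity* of a $C^1$ policy are
$$\mathcal C=\frac1n\sum_{t=1}^T\mathbb E|e_t|^2,\qquad \mathcal S=\frac1n\sum_{t=1}^T\mathbb E\Big|\frac{\partial x_t}{\partial\xi}\Big|^2\le\sum_{t=1}^T\mathbb E\Big\|\frac{\partial x_t}{\partial x_0}\Big\|^2 .$$

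A *learner* knows everything except $f$. It performs $N$ rollouts of length $T$, chooses their initial states and inputs adaptively, and observes all states exactly. It then returns a policy, which may be randomized and history-dependent. We study
$$V_n(N)=\sup_{\text{task}}\ \inf_{\text{learner}}\ \sup_{f\text{ admissible}}\ \mathbb E\,\mathcal C .$$

**Remark 1.** A change of input gives the same results for nonlinear models $Ax+b(u+\hat f(x))^\top$ with $\hat f$ known and smooth.

## 4 Learning Through a Robust Low-Level Controller

We first describe what the architecture of [1] can achieve.

**The Low-Level Controller:** Set $P_T=I$ and $\lambda_T=0$. For $t<T$, let
$$\beta_t=b^\top P_{t+1}b,\qquad \lambda_t=\Delta^2\beta_t,\qquad K_t=-b^\top P_{t+1}A/\beta_t,$$
$$P_t=(1+\lambda_t)I+(A+bK_t)^\top P_{t+1}(A+bK_t).$$
Write $\Lambda_T=\lambda_0$. Let $G_\ell$ be the minimum of $\sum_{s=1}^\ell|z_s|^2$ over trajectories $z_{s+1}=Az_s+bv_s$ in $\mathbb R^q$ with $z_1=b$. Define
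$$G=\sup_\ell G_\ell,\qquad \Delta_*=G^{-1/2}.$$
Finally, fix $K^0$ with $A+bK^0$ nilpotent and put $C_0=\sum_{t\ge1}\|(A+bK^0)^t\|^2$. The constants $\Delta_*$ and $C_0$ depend only on the model.

**Proposition 1.** *The sequence $\Lambda_T$ is nondecreasing, $1+\Lambda_T\le(1+\Delta^2G)^T$, and $\|P_t\|\le(1+\Lambda_T)(1+C_0)$. Moreover:*

- *if $\Delta<\Delta_*$, then $\Lambda_T\le\Delta^2/(\Delta_*^2-\Delta^2)$;*
- *if $\Delta=\Delta_*$, then $\Lambda_T\le T$ and $\Lambda_T\to\infty$;*
- *if $\Delta>\Delta_*$, there is $\rho>1$ with $\Lambda_T\ge\rho^T$ for all large $T$.*

**The Policy Class:** Fix $k\ge1$, and let $\psi(\xi)$ list the orthonormal Hermite polynomials of degree less than $k$. Plan a nominal error trajectory by $\bar e_0=e_0$ and $\bar e_{t+1}=(A+b\bar K_t)\bar e_t$. Take $\bar K_t=K^0$ if $k\ge2$, and $\bar K_t=K_t$ if $k=1$. With $y_t=e_t-\bar e_t$, apply
$$u_t=u_t^r+(\bar K_t\bar e_t+K_ty_t)^\top+\Theta_t\psi(\xi).$$
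The matrices $\Theta_t$ are the learned parameters. The real closed loop is
$$y_0=0,\qquad y_{t+1}=(A+bK_t)y_t+bw_t^\top,\qquad w_t=\Theta_t\psi(\xi)+f(x_t),\tag{1}$$
so $w_t$ can be computed from the observed states.

**The Update:** Start from $\Theta=0$. Repeat the following step $T$ times, each time with $N'=\lfloor N/T\rfloor$ fresh rollouts from the initial law:
$$\Theta_t\leftarrow\Theta_t-\frac1{N'}\sum_{i=1}^{N'}w_t^i\,\psi(\xi^i)^\top\qquad(0\le t<T).\tag{2}$$
Appendix A.2 verifies that this is Algorithm 1 of [1], with rewards $-\frac12(1+\lambda_t)|y_t|^2$ and step size $1/\beta_t$ for the block $\Theta_t$.

**Proposition 2.** *Fix $k$ and $T$, and let $n\to\infty$ with $N/n^{k-1}\to\infty$. Uniformly over tasks and admissible $f$, the policy learned by (2) satisfies*
$$\mathbb E\,\mathcal C\le C_0+(1+C_0)\Lambda_T/k+o(1).$$
*For every $n$, the untrained controller $u_t=u^r_t+(K_te_t)^\top$ satisfies $\mathcal S\le C_0+(1+C_0)\Lambda_T$.*

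## 5 Why Learned Corrections Do Not Compound

This section gives informal motivation, using the $n$-dimensional version of the scalar example in [1].

**Running Example:** Let $q=1$, so that $x_{t+1}=ax_t+u_t+f(x_t)$. Then
$$K_t=-a,\qquad C_0=0,\qquad \Delta_*=1,\qquad \Lambda_T=\Delta^2+\dots+\Delta^{2T}.$$
The low-level controller cancels the model and leaves the closed-loop Jacobian $\partial f$. Hence $\Delta$ plays the role of $\alpha$ in [1].

Now remove the Hermite components of degree less than $k$ from a $\Delta$-Lipschitz function of a Gaussian vector. The remainder has mean square at most $\Delta^2/k$ times that of the centered input. If this gain were available at every step, learning would raise the margin from $1$ to $\sqrt k$.

The difficulty is that the remainder is no longer Gaussian. Our construction makes it a random embedding of degree-$k$ features of $x_0$. A second, independent embedding has almost the same pairwise distances as the first. A Lipschitz map can therefore turn the first into $\Delta$ times the second, and the second is just as hard to predict. The factor $1/k$ is gained once, at the first step.

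Two obstacles stand between this picture and a proof. The controller can push the state away from the embedded set, so we need a map that transfers correlations at every input (Lemma 2). Also, a single exact observation of a Lipschitz extension could reveal the entire construction, so we must limit the information in each observation (Lemma 3).

## 6 The Limits of Learning from Rollouts

We can now state the main result.

**Theorem 1.** *Fix $(A,b)$, $\Delta$, $T$, and a non-integer $\kappa>0$. With $N=\lfloor n^\kappa\rfloor$,*
$$\frac{\Lambda_T}{\lceil\kappa\rceil}\le\liminf_{n\to\infty}V_n(N)\le\limsup_{n\to\infty}V_n(N)\le C_0+(1+C_0)\frac{\Lambda_T}{\lceil\kappa\rceil}.$$
*The update (2) achieves the upper bound. For $q=1$ the limit exists and equals $(\Delta^2+\dots+\Delta^{2T})/\lceil\kappa\rceil$.*

By Proposition 1, these limiting costs are bounded in $T$ exactly when $\Delta<\Delta_*$, and they grow exponentially exactly when $\Delta>\Delta_*$. The margin does not depend on $\kappa$. Its value is already reached by the untrained controller, whose sensitivity is bounded in $T$ for $\Delta<\Delta_*$.

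The lower bound follows from a finite-dimensional statement that also covers sensitivity.

**Theorem 2.** *There is a constant $C=C(A,b,\Delta)$ with the following property. Let $k,T,d,n,N$ be positive integers and let $Q\ge\max\{k,2^T\}$. Assume*
$$d\ge Q^C,\qquad n\ge Q^Cd,\qquad N\le\binom dk\Big/(Q^C\log d).$$
*Then there are a task and a distribution over admissible $f$ such that every learner has*
$$\mathbb E\,\mathcal C\ge\Lambda_T/k-1/Q .$$
*If the learner returns $C^1$ policies and $\mathbb E\,\mathcal C\le Q$, then also $\mathbb E\,\mathcal S\ge\Lambda_T-1/Q$.*

The sensitivity bound has no factor $1/k$. In the running example, it matches the bound for the untrained controller up to $1/Q$.

**Corollary 1.** *If $\Delta>\Delta_*$, there are constants $c,C'>0$, depending only on $(A,b,\Delta)$, such that for all large $T$, all $n\ge e^{C'T}$ and all $N\le\exp(e^{cT})$,*
$$V_n(N)\ge e^{cT}.$$

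Proofs are in Appendix A.

## 7 Worked Examples

**First-Order Modules:** Suppose the target cost is $\varepsilon$ and $\Lambda_T/\varepsilon$ is not an integer. By Theorem 1, the number of rollouts needed as $n\to\infty$ has critical exponent $\lfloor\Lambda_T/\varepsilon\rfloor$. The squared sensitivity thus appears in the *exponent* of the sample complexity.

Take $T=\varepsilon=20$, which asks that the average squared error not exceed its initial value. For $\Delta=0.9$, any number of rollouts tending to infinity suffices. For $\Delta=1.2$, we have $\Lambda_T\approx4807$ and the critical exponent is $240$.

**Double Integrators:** Let $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and $b=(0,1)^\top$. From the second step on, the problem defining $G$ is the scalar regulator $z^+=z+v$ with stage cost $z^2+v^2$, started at $z=1$. Its value is the golden ratio. Hence $G=(3+\sqrt5)/2$ and $\Delta_*=(\sqrt5-1)/2$.

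## 8 Limitations

These are worst-case, high-dimensional results, and they do not predict failure on small robots or for structured mismatch. The hard task uses widely spaced reference points and an initial law supported on a subspace. For fixed $k$, $T$ and accuracy, that subspace has dimension proportional to $n$. We make no claim for isotropic initial laws.

The upper bound is asymptotic in $n$ at fixed $T$. It uses policies that remember the initial state, and it requires the mismatch to enter with the input. The exact constant for $q\ge2$ and the behavior at integer $\kappa$ remain open.

## Appendix A: Proofs

Sections A.1 and A.2 prove the propositions. Section A.3 constructs the hard instance, A.4 proves the main results, and A.5 contains the lemmas. We use the following standard facts.

- **Hermite expansions [17].** Let $g(\xi)$ be square integrable and vector valued, with degree-$j$ component $g_j$. Write $\Pi_kg=\sum_{j\ge k}g_j$. If $g$ is $C^1$, then
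$$\mathcal E(g):=\mathbb E|\partial g/\partial\xi|^2=\sum_j j\|g_j\|_2^2.$$
If $g$ is a polynomial of degree $j$, then $\|g\|_4\le3^{j/2}\|g\|_2$.
- **Kirszbraun's theorem [14].** A 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space.
- **Random signs [15].** Let $W$ have $m$ rows and independent uniform entries $\pm m^{-1/2}$. For $|v|=1$ and $0<\gamma<1$,
$$\mathbb P\big(\big||Wv|^2-1\big|>\gamma\big)\le2e^{-m\gamma^2/12}.$$

### A.1 Proof of Proposition 1

By dynamic programming, $z^\top P_tz$ is the minimum of $\sum_{s=t}^T(1+\lambda_s)|z_s|^2$ over single-module model trajectories with $z_t=z$. Also $\lambda_t=\Lambda_{T-t}$, where $\Lambda_0=0$. Hence
$$\Lambda_T=\Delta^2\min_{z_1=b}\sum_{s=1}^T(1+\Lambda_{T-s})|z_s|^2 .$$
Monotonicity follows by induction. Using the gain $K^0$ gives the bound on $\|P_t\|$ and shows that $G<\infty$. Bounding the weights above and below gives
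$$\Delta^2G_\ell(1+\Lambda_{T-\ell})\le\Lambda_T\le\Delta^2G(1+\Lambda_{T-1})\qquad(1\le\ell\le T).$$
Iterating the right inequality proves all the upper bounds on $\Lambda_T$. If $\Delta^2G=1$, a finite limit $\Lambda$ would satisfy $\Lambda\ge1+\Lambda$, so $\Lambda_T\to\infty$. If $\Delta^2G>1$, choose $\ell$ with $\Delta^2G_\ell>1$ and iterate the left inequality. ∎

### A.2 Proof of Proposition 2

We have $b^\top P_{t+1}(A+bK_t)=0$. So for any sequences with $z_{t+1}=(A+bK_t)z_t+bw_t^\top$, expanding $\langle z_{t+1},P_{t+1}z_{t+1}\rangle$ and summing gives
$$\sum_{t=0}^T(1+\lambda_t)|z_t|^2=\langle z_0,P_0z_0\rangle+\sum_{t=0}^{T-1}\beta_t|w_t|^2.\tag{3}$$
The same identity applies to each partial derivative in $\xi$.

**Identifying the Update:** The estimator of [1] propagates a parameter change $\delta\Theta$ through the model. The resulting $\delta y$ obeys the linear recursion in (1) with input $\delta\Theta_t\psi$. Polarizing (3) gives
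$$\sum_t(1+\lambda_t)\langle y_t,\delta y_t\rangle=\sum_t\beta_t\langle w_t,\delta\Theta_t\psi\rangle .$$
The estimated gradient in $\Theta_t$ is therefore $-\beta_tw_t\psi^\top$, which yields (2).

**The Population Iteration:** The mean of the update is $\Psi(\Theta)_t=-\mathbb E[f(x_t)\psi^\top]$. This depends only on $\Theta_0,\dots,\Theta_{t-1}$. Thus $T$ applications of $\Psi$ reach its unique fixed point $\Theta^*$. At $\Theta^*$ we have $w_t=\Pi_kf(x_t)$, and so
$$\mathcal E(w_t)\le\mathcal E(f(x_t))\le\Delta^2\mathcal E(e_t).\tag{4}$$

Suppose $k\ge2$. Then $y_t$ has only degrees at least $k$, while $\bar e_t$ has degree one. Hence $\mathcal E(e_t)=\mathcal E(y_t)+\|\bar e_t\|_2^2$. Combining (3) and (4) and cancelling the terms $\lambda_t\mathcal E(y_t)$ gives
$$\sum_{t=1}^T\mathcal E(y_t)\le\sum_{t=0}^{T-1}\lambda_t\|\bar e_t\|_2^2\le\Lambda_T(1+C_0)n .$$
Since $\|e_t\|_2^2\le\|\bar e_t\|_2^2+\mathcal E(y_t)/k$, the cost at $\Theta^*$ is at most $C_0+(1+C_0)\Lambda_T/k$.

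Suppose $k=1$. Now $e_t$ itself obeys the linear recursion, so (3) and (4) give $\sum_{t=0}^T\mathcal E(e_t)\le\|P_0\|n$. Subtract $\mathcal E(e_0)=n$ and apply Proposition 1 to get
$$\mathcal S\le C_0+(1+C_0)\Lambda_T.$$
The errors have mean zero, so $\mathcal C\le\mathcal S$. The sensitivity calculation also applies to the untrained controller, for which $w_t=f(x_t)$ and (4) still holds.

**Sampling Error:** Here constants $C$ may depend on $(A,b,\Delta,T,k)$. The map $\Theta\mapsto(e_t)_t\in L^2$ is $C$-Lipschitz. By Bessel's inequality, so is $\Psi$, and $|\Psi(0)|\le C\sqrt n$.

Let $D'\le(qn+1)^{k-1}$ be the number of features. Pointwise,
$$|w_t|\le C\Big(\sqrt n+|e_0|+\sum_s|\Theta_s\psi|\Big).$$
Hypercontractivity gives $\|w_t\|_4^2\le C(n+|\Theta|^2)$ and $\|\psi\|_4^2\le CD'$. So one update differs from $\Psi(\Theta)$ by an error with conditional second moment at most $C(n+|\Theta|^2)D'/N'$.

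Since $D'/N'\to0$, induction over the $T$ updates gives $\mathbb E|\Theta|^2\le Cn$ throughout, and $\mathbb E|\Theta-\Theta^*|^2=o(n)$ at the end. The expected cost thus differs from the cost at $\Theta^*$ by $o(1)$. ∎

### A.3 Construction of the Hard Instance

Assume the hypotheses of Theorem 2, and divide all states and inputs by $\sqrt n$. The cost becomes $\sum_t\mathbb E|e_t|^2$. Admissibility becomes $\|\partial f\|\le\Delta$, $\|\partial^2f\|\le\sqrt n$ and $|f(r_t)|\le1$.

Set
$$\eta=Q^{-C_1},\qquad m=\lceil\eta^{-9}d\rceil,\qquad p=qm,\qquad D=\binom dk .$$
We choose $C_1$ large in terms of $(A,b,\Delta)$, and then $C$ large in terms of $C_1$. In particular, $d\ge\eta^{-4}$ and $n\ge\max\{m,64\Delta^2p/\eta^2\}$.

We write $O_Q(x)$ for a quantity of size at most $Q^{C'}x$, where $C'$ depends on $(A,b,\Delta)$ but not on $C_1$ or $C$. By Proposition 1, each of $k$, $T$, $\Lambda_T$ and $\|P_t\|$ is $O_Q(1)$.

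**The Task:** Let $\xi\in\mathbb R^d$ and $\zeta=\xi/\sqrt d$. Set $e_0=\iota(\zeta)$, where $\iota$ places a vector in the first $d$ entries of the first row.

Because $b\ne0$, the first module has a model trajectory whose $T+1$ states are distinct. Scale it so that the points $r_t$ are pairwise at distance at least $7/\eta$. The other modules have zero reference.

**Random Features:** Take $\Gamma$, $h$, $\bar\zeta$ and $\bar h=h(\bar\zeta)$ from Lemma 1. Define index sets by $J_0=\emptyset$, $J_1=\{\circ\}$ and
$$J_{t+1}=J_t\cup\{(t,i,j):1\le i\le q,\ j\in J_t\}\qquad(1\le t<T).$$
Then $|J_T|=(q+1)^{T-1}=O_Q(1)$.

Consider tuples $W=(W_j)_{j\in J_T}$ of $m\times D$ matrices with entries $\pm m^{-1/2}$. Call $W$ *good* if
$$\big|\langle W_jh(z),W_{j'}h(z')\rangle-\delta_{jj'}\langle h(z),h(z')\rangle\big|\le\eta^4\tag{5}$$
for all $j,j'\in J_T$ and $z,z'\in\Gamma$. View $W$ as one matrix, and apply the random-sign bound to sums and differences of the vectors involved. The fraction of tuples that are not good is at most
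$$4(|J_T||\Gamma|)^2e^{-m\eta^8/12}\le\tfrac12.$$
Draw $W$ uniformly from the good tuples, and put $\varphi_j=W_j\bar h\in\mathbb R^m\subset\mathbb R^n$. Note that $|\varphi_j|\le2$.

**Local Maps:** We construct 1-Lipschitz maps $g_t:\mathbb R^{q\times m}\to\mathbb R^m$ with $g_t(0)=0$. Each $g_t$ depends only on $(W_j)_{j\in J_{t+1}}$.

By (5), the map $\iota(z)\mapsto W_\circ h(z)/\sqrt k$ on $\iota(\Gamma)$ satisfies the hypothesis of Lemma 2(a) with $\tau=\sqrt2\eta^2$. This gives $g_0$ with
$$\big|g_0(\iota(z))-W_\circ h(z)/\sqrt k\big|\le\eta\qquad(z\in\Gamma).\tag{6}$$

For $1\le t<T$, consider two families indexed by $(i,j,z)\in\{1,\dots,q\}\times J_t\times\Gamma$. The first consists of the matrices with $i$th row $W_jh(z)$ and all other rows zero. The second consists of the vectors $W_{(t,i,j)}h(z)$. By (5), their Gram matrices differ entrywise by at most $2\eta^4$. Lemma 2(b) gives $g_t$ such that, for all $y$ and all $(i,j,z)$,
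$$\big|\langle g_t(y),W_{(t,i,j)}h(z)\rangle-(yW_jh(z))_i\big|\le10\eta(1+|y|^2).\tag{7}$$

**The Plant:** Apply Lemma 3 to the maps $g_t$, using independent tables $Z_t$, and set
$$f(x)=\Delta'\sum_{t=0}^{T-1}\tilde g_t(x-r_t),\qquad\Delta'=\frac{\Delta}{1+\eta}.$$
Each summand reads only the first $m$ columns of its argument. The supports are disjoint, so Lemma 3(a) shows that $f$ is admissible. Moreover, $f(x_t)=\Delta'\tilde g_t(e_t)$ whenever $|e_t|\le1/\eta$.

### A.4 Proof of the Main Results

**Proof of Theorem 2.** Fix a learner. Expectations include the plant, the learner's random seed, and an independent test initial state. The seed includes any randomness used by the returned policy. We may assume
$$\sum_{t=1}^T\mathbb E|e_t|^2\le Q+\Lambda_T,$$
since otherwise there is nothing to prove. Write
$$e_{t+1}=\hat e_{t+1}+bf(x_t)^\top,\qquad \hat e_{t+1}=Ae_t+b(u_t-u_t^r)^\top .$$
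Since $|f(x_t)|\le1+\Delta|e_t|$, we have $\|\hat e_{t+1}\|_2=O_Q(1)$. We track the correlations
$$c_{t,j}=\mathbb E[e_t\varphi_j]\in\mathbb R^q\qquad(j\in J_t).$$

*Step 1: the learner cannot predict a new feature.* We claim that
$$\mathbb E[\hat e_{t+1}\varphi_j]=O_Q(\eta)\qquad(j\in J_{t+1}\setminus J_t).\tag{8}$$

Let $Y$ consist of the seed, $(W_{j'})_{j'\in J_t}$ and $Z_0,\dots,Z_{t-1}$. Then $Y$ determines $\tilde g_0,\dots,\tilde g_{t-1}$. Given $Y$, training amounts to at most $M=NT$ adaptive evaluations of $\tilde g_t,\dots,\tilde g_{T-1}$. Call the answers $\mathcal O$. By Lemma 3(b), their mutual information with $W$ satisfies
$$\mathsf I:=\mathsf I(W;\mathcal O\mid Y)\le O\big(Mm\log(Mp)\big).$$

At least half of all tuples are good. So the entropy of $W_j$, given all other blocks, is at least $(mD-1)\log2$. Its entropy given $(Y,\mathcal O)$ is therefore at least $(mD-1)\log2-\mathsf I$.

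A sign with mean $\mu$ has entropy at most $\log2-\mu^2/2$. Put $\bar W_j=\mathbb E[W_j\mid Y,\mathcal O]$. Subadditivity of entropy gives
$$\mathbb E|\bar W_j|^2\le\frac{2(\mathsf I+\log2)}m\le\eta^2D .$$
The last inequality uses the bound on $N$ and $\log(Mp)=O(Q\log d)$.

Let $B$ be the event that $|e_s|\le1/\eta$ for all $s<t$. On $B$, the test trajectory up to time $t$ uses only $\tilde g_0,\dots,\tilde g_{t-1}$. Hence $\mathbf 1_B\hat e_{t+1}$ is a function of $(Y,\mathcal O,\xi)$. Since $\xi$ is independent of $(W,Y,\mathcal O)$ and $\mathbb E\,\bar h\bar h^\top\preceq I/D$,
$$\big|\mathbb E[\mathbf 1_B\hat e_{t+1}W_j\bar h]\big|=\big|\mathbb E[\mathbf 1_B\hat e_{t+1}\bar W_j\bar h]\big|\le\|\hat e_{t+1}\|_2\big(\mathbb E|\bar W_j|^2/D\big)^{1/2}=O_Q(\eta).$$
By Markov's inequality, $\mathbb P(B^c)=O_Q(\eta^2)$. Cauchy–Schwarz bounds the contribution of $B^c$ by $O_Q(\eta)$, which proves (8).

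*Step 2: the plant transfers correlations.* For $1\le t<T$ and $j\in J_t$,
$$\big|\langle f(x_t),\varphi_{(t,i,j)}\rangle-\Delta'(e_t\varphi_j)_i\big|=O_Q(\eta)(1+|e_t|^2).$$
When $|e_t|\le1/\eta$, this follows from (7) and Lemma 3(a). Otherwise both terms are $O_Q(|e_t|)$, and $|e_t|\le\eta|e_t|^2$.

The same two cases, using (6), give
$$\big|f(x_0)-\Delta'\varphi_\circ/\sqrt k\big|\le\Delta|\zeta-\bar\zeta|+O_Q(\eta)(1+|\zeta|^2).$$
Lemma 1 and (5) give $\mathbb E|\varphi_\circ|^2=1+O_Q(\eta)$. Taking expectations and using (8), we obtain
$$c_{1,\circ}=\frac{\Delta}{\sqrt k}\,b+O_Q(\eta),\qquad c_{t+1,(t,i,j)}=\Delta(c_{t,j})_i\,b+O_Q(\eta).\tag{9}$$
For an old index $j\in J_t$, the dynamics give exactly
$$c_{t+1,j}=Ac_{t,j}+bv_{t,j}\quad\text{for some }v_{t,j}\in\mathbb R.\tag{10}$$

*Step 3: summing the correlations.* Let $U_t=\sum_{j\in J_t}c_{t,j}^\top P_tc_{t,j}$. By (10) and the Riccati recursion, an old index $j$ contributes at least
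$$c_{t,j}^\top\big(P_t-(1+\lambda_t)I\big)c_{t,j}$$
to $U_{t+1}$. By (9), its $q$ new descendants together contribute $\lambda_t|c_{t,j}|^2+O_Q(\eta)$. Therefore
$$U_{t+1}\ge U_t-\sum_{j\in J_t}|c_{t,j}|^2-O_Q(\eta).$$
Also $U_1=\Lambda_T/k+O_Q(\eta)$ and $U_T=\sum_j|c_{T,j}|^2$. Summing over $t$ gives
$$\sum_{t=1}^T\sum_{j\in J_t}|c_{t,j}|^2\ge\Lambda_T/k-O_Q(\eta).\tag{11}$$

Let $\Pi_k$ act in $\xi$ with all other randomness fixed. Since $\Pi_k\varphi_j=\varphi_j$, we have $c_{t,j}=\mathbb E[(\Pi_ke_t)\varphi_j]$. By (5), the Gram matrix of the vectors $\varphi_j$ has norm at most $1+|J_T|\eta^4$. Jensen's inequality then gives
$$\sum_{j\in J_t}|c_{t,j}|^2\le(1+|J_T|\eta^4)\,\mathbb E|\Pi_ke_t|^2 .$$
For $C_1$ large, (11) now yields
$$\sum_{t=1}^T\mathbb E|\Pi_ke_t|^2\ge\Lambda_T/k-Q^{-2}.$$
This proves the cost bound. The sensitivity bound follows from $\mathcal E(e_t)\ge k\|\Pi_ke_t\|_2^2$ and $k\le Q$. ∎

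**Proof of Theorem 1.** Let $k=\lceil\kappa\rceil$, so that $k-1<\kappa<k$. Proposition 2 gives the upper bound. For the lower bound, fix $Q\ge\max\{k,2^T\}$ and take $d=\lfloor n/Q^C\rfloor$. Then $\binom dk=\Theta(n^k)$, so Theorem 2 applies for large $n$. Let $n\to\infty$, and then let $Q\to\infty$. ∎

**Proof of Corollary 1.** Take $\rho\in(1,2]$ as in Proposition 1, and assume $C\ge2$. Set
$$k=\lfloor\rho^{T/2}\rfloor,\qquad Q=2^T,\qquad d=\lceil Q^C\rceil.$$
For large $T$, we have $\binom dk\ge(d/k)^k\ge4^k$ and $Q^C\log d\le2^k$. So Theorem 2 applies whenever $N\le2^k$ and $n\ge Q^Cd=e^{O(T)}$. It gives $V_n(N)\ge\rho^{T/2}-1$. ∎

### A.5 Supporting Lemmas

In this subsection, $C,C_2,C_3,C_4$ denote absolute constants.

**Lemma 1 (Features).** *Let $1\le k\le d$, $0<\eta\le1/2$, $d\ge\eta^{-4}$, $D=\binom dk$ and $\zeta=\xi/\sqrt d$. There exist:*

- *a subset $\Gamma$ of the unit ball of $\mathbb R^d$ with $0\in\Gamma$ and $|\Gamma|\le(C/\eta)^d$;*
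- *a $\Gamma$-valued function $\bar\zeta$ of $\zeta$;*
- *a $\sqrt k$-Lipschitz map $h:\mathbb R^d\to\mathbb R^D$ with $|h(z)|\le|z|$,*

*such that $\bar h=h(\bar\zeta)$ satisfies*
$$\|\zeta-\bar\zeta\|_2\le2\eta,\qquad \mathbb E\,\bar h\bar h^\top\preceq I/D,\qquad\Pi_k\bar h=\bar h,\qquad\|\bar h\|_2\ge1-4k^2\eta .$$

*Proof.* For each $k$-element set $S\subset\{1,\dots,d\}$, put
$$h_S(z)=\sqrt{k!}\,|z|^{1-k}\prod_{i\in S}z_i,\qquad h(0)=0.$$
Up to an isometry, $h(z)$ is the projection of $|z|^{1-k}z^{\otimes k}$ onto entries with distinct indices. Thus $|h(z)|\le|z|$. If $c$ is the cosine of the angle between $z$ and $z'$, then
$$|h(z)-h(z')|^2\le(|z|-|z'|)^2+2|z||z'|(1-c^k)\le k|z-z'|^2,$$
because $1-c^k\le k(1-c)$.

Let $\Gamma$ be the part of $(\eta/\sqrt d)\mathbb Z^d$ in the unit ball. A volume comparison bounds its size. Obtain $\bar\zeta$ by projecting $\zeta$ onto the ball and rounding each coordinate toward zero. Then $\|\zeta-\bar\zeta\|_2\le\eta+\sqrt{2/d}\le2\eta$.

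This rounding commutes with signed permutations. So $\bar h_S$ is odd in $\xi_i$ for $i\in S$ and even in the other coordinates. It follows that $\bar h_S$ has only Hermite degrees at least $k$, and that distinct coordinates of $\bar h$ are orthogonal. They have equal norms, and $|\bar h|\le1$, which gives the covariance bound.

Finally, the moments of the uniform law on the sphere give
$$\mathbb E|h(\zeta)|^2=\prod_{j<k}\frac{d-j}{d+2j}\ge1-\frac{3k^2}{2d}.$$
Together with $\|h(\zeta)-\bar h\|_2\le2\sqrt k\,\eta$, this proves the last claim. ∎

**Lemma 2 (Extension and Transfer).** *Let $E$ and $E'$ be Euclidean spaces.*

*(a) Suppose $0\in S\subset E$, and $g^\flat:S\to E'$ satisfies $g^\flat(0)=0$ and*
$$|g^\flat(y)-g^\flat(y')|^2\le|y-y'|^2+2\tau^2 .$$
*Then there is a 1-Lipschitz $g:E\to E'$ with $g(0)=0$ and $|g-g^\flat|\le2\tau$ on $S$.*

*(b) Let $0<\eta\le1$. Suppose finite families $a_s\in E$ and $a'_s\in E'$ have Gram matrices that differ entrywise by at most $2\eta^4$, and $|a_s'|\le2$. Then there is a 1-Lipschitz $g:E\to E'$ with $g(0)=0$ such that, for all $y$ and $s$,*
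$$|\langle g(y),a'_s\rangle-\langle y,a_s\rangle|\le10\eta(1+|y|^2).$$

*Proof.* (a) We use a standard lifting. Send $y\in S$ to $(y,\tau\mathbf 1_y)\in E\oplus\ell^2(S)$. On the lifted set, $g^\flat$ is 1-Lipschitz. Extend it by Kirszbraun's theorem and restrict to $E\oplus0$. The result is within $\tau$ of $g^\flat$ on $S$. Subtract its value at $0$.

(b) Let $P$ be the metric projection onto the convex set
$$\Big\{\sum_sc_sa_s:\ \sum_s|c_s|\le1/\eta\Big\}.$$
Choose such coefficients $c(y)$ representing $Py$, with $c(0)=0$. Put $g^\flat(y)=\sum_sc_s(y)a'_s$. The Gram condition and nonexpansiveness of $P$ give
$$|g^\flat(y)-g^\flat(y')|^2\le|y-y'|^2+8\eta^2,\qquad|\langle g^\flat(y),a'_s\rangle-\langle Py,a_s\rangle|\le2\eta^3 .$$
The projection satisfies $\langle y-Py,\pm a_s/\eta-Py\rangle\le0$. Hence
$$|\langle y-Py,a_s\rangle|\le\eta\langle y-Py,Py\rangle\le\eta|y|^2/4 .$$
Apply (a) with $\tau=2\eta$. The total error is at most $8\eta+2\eta^3+\eta|y|^2/4$. ∎

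**Lemma 3 (Smoothing and Masking).** *Let $0<\eta\le1/2$ and $p\ge\max\{m,T,1/\eta\}$. There are a random finite table $Z$ and a rule $(g,Z)\mapsto\tilde g$, defined for 1-Lipschitz $g:\mathbb R^p\to\mathbb R^m$ with $g(0)=0$, with the following properties.*

*(a) For every value of $Z$, the map $\tilde g$ is smooth and vanishes outside the ball of radius $3/\eta$. It satisfies*
$$\|\partial\tilde g\|\le1+\eta,\qquad\|\partial^2\tilde g\|\le8\sqrt p/\eta,\qquad|\tilde g(y)-g(y)|\le2\eta\ \text{ for }|y|\le1/\eta .$$

*(b) Consider at most $T$ maps $g_s$, determined by a finite-valued random variable $W$. Let their tables be independent copies of $Z$, jointly independent of $(W,Y)$. Suppose an algorithm, deterministic given $Y$, makes $M\ge1$ adaptive exact evaluations of the maps $\tilde g_s$. Then its answers $\mathcal O$ satisfy*
$$\mathsf I(W;\mathcal O\mid Y)\le CMm\log(Mp).$$

*Proof.* *Cutting off and smoothing.* Precompose $g$ with the map that fixes the ball of radius $1/\eta$ and sends every other $y$ to $(2/\eta-|y|)_+\,y/|y|$. This map is 1-Lipschitz. Then convolve twice with the density
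$$\omega(z)=\prod_{i=1}^p\epsilon^{-1}\cos^2\Big(\frac{\pi z_i}{2\epsilon}\Big)\mathbf 1_{|z_i|\le\epsilon},\qquad\epsilon=\frac\eta{2\sqrt p}.$$
Call the result $g^*$. The coordinate scores of $\omega$ are independent and centered, with variance $(\pi/\epsilon)^2$. So $\int|\partial_v\omega|\le\pi/\epsilon$ for every unit vector $v$. Thus $g^*$ is $C^3$, and its derivatives of orders $1,2,3$ are bounded by $1$, $\pi/\epsilon$ and $(\pi/\epsilon)^2$. It is within $\eta$ of $g$ on the ball of radius $1/\eta$, and it vanishes outside radius $2/\eta+\eta$.

*A partition of unity with small overlap.* Take the $p+1$ grids of cubes of side $\ell$ shifted by $\frac{j\ell}{p+1}(1,\dots,1)$, for $0\le j\le p$. Given a point, each of its coordinates is at distance less than $\ell/(2p+2)$ from a cube boundary in at most one grid. So in some grid the point is at least that far from every boundary.

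On each cube $\nu$, take a smooth product bump supported inside the cube and equal to $1$ at that distance from its boundary. These bumps sum to at least $1$. Normalizing them gives a partition of unity $\chi_\nu$. At most $p+1$ terms are nonzero at any point, and $\|\partial^a\chi_\nu\|\le p^C\ell^{-a}$ for $a=1,2$.

*Masking.* Keep the finitely many cubes that meet the closed ball of radius $2/\eta+\eta$. On each, take the quadratic Taylor polynomial of $g^*$ at the center. Add $\sigma$ times a table entry to each scalar coefficient, and call the result $p_\nu$. Set
$$\tilde g=\sum_\nu\chi_\nu p_\nu .$$
The table entries are independent standard Gaussians, conditioned to have absolute value at most $p^{C_3}$.

Taylor's theorem bounds $\tilde g-g^*$ and its first two derivatives by $p^C(\ell+\sigma p^{C_3}\ell^{-2})$. First choose $\ell=p^{-C_2}$ with $C_2$ large. The $T$ tables then have $e^{O(p\log p)}$ entries in total. Next choose $C_3$ so that the conditioning event for all of them has probability at least $1/2$. Finally choose $\sigma=p^{-C_4}$ with $C_4$ large. The error is then at most $1/p\le\eta$, which proves (a).

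*Information.* First suppose the tables are unconditioned Gaussians. Arrange the noisy Taylor coefficients as vectors $c_i+\sigma Z_i\in\mathbb R^m$, where $|c_i|\le p^C$. An evaluation returns
$$\sum_ia_i(c_i+\sigma Z_i).$$
The vector $a$ is determined by the query and has at most $(p+1)^3$ nonzero entries.

Apply Gram–Schmidt to the successive vectors $a$, and discard redundant queries. This does not change the information in the answers. Each resulting unit vector is orthogonal to its predecessors and has at most $M(p+1)^3$ nonzero entries. Given $W$, $Y$ and the past, the next answer therefore has law $\mathcal N(\mu,\sigma^2I_m)$, where
$$|\mu|\le R:=p^C\sqrt{M(p+1)^3}.$$
Its relative entropy with respect to $\mathcal N(0,(\sigma^2+R^2)I_m)$ is at most $\frac m2\log(1+R^2/\sigma^2)$. The chain rule gives
$$\mathsf I(W;\mathcal O\mid Y)\le\frac{Mm}2\log(1+R^2/\sigma^2)=O\big(Mm\log(Mp)\big).$$

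It remains to restore the conditioning. Revealing the indicator of the conditioning event adds at most $\log2$ to the information. Since that event has probability at least $1/2$, the information conditional on it is at most twice the resulting bound. This proves (b). ∎
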